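\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newcommand\ci{\perp\!\!\!\perp}
\newcommand{\G}{{\mathcal G}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\ant}{ant}
\DeclareMathOperator{\doo}{do}

\title{Network Causal Effect Identification By Deferred Sampling Of Latent Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Can the effect of treating a network be identified without knowing why its units are dependent? \citet{wu2024} showed that it can: one adjustment formula is valid whether the covariates, treatments, and outcomes are each linked by contagion or by latent confounding. We give a simpler proof of their theorem. We sample the model in an order that postpones each hidden variable until a layer needs it, and read the formula off the sampler. The proof starts from the definition of an intervention and uses no separation criterion, no identification algorithm, and no manipulation of sums over hidden variables. It treats all combinations of mechanisms together and does not require the hidden variables to be exogenous.
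\end{abstract}

\section{Introduction}
\label{sec:intro}

Connected individuals may resemble each other because they influence one another (\emph{contagion}) or because they share unmeasured causes (\emph{latent confounding}). \citet{wu2024} model both mechanisms with segregated graphs \citep{shpitser2015}. The one theorem of their paper, on which their effect estimators rest, says that adjusting for the covariates of the whole network identifies the effect of a treatment assignment under either mechanism. Here, we ask how little is needed to prove it.

Several routes to this formula are known. \citet[Appendix E]{wu2024} take the hidden variables to be exogenous, expand the interventional distribution, and eliminate three groups of hidden variables, the last by an independence obtained from s-separation. One can instead merge each undirected component into a vertex and apply the back-door theorem \citep{pearl1995}, or run the identification algorithm of \citet{sherman2018}. Both options leave the work to a more general theorem. \citet{tchetgen2021} and \citet{ogburn2024} obtain network adjustment formulas from an assumed conditional independence involving counterfactuals or error terms. To use their derivations here, one must first construct those variables from the graphical model and establish the independence. The recent derivation of back-door adjustment by \citet{bartels2026} likewise passes through d-separation.

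The closest argument in spirit is that of \citet{dawid2010}, who build on \citet{robins1986}. They observe that the formula follows once the law of the covariates and the conditional law of the outcome are the same with and without intervention, a property they call \emph{stability}. When variables are hidden, they deduce stability from further conditional independence conditions. Invariance of an outcome's conditional law in the presence of latent parents is also studied by \citet{borriero2026}. We contribute the following.
\begin{enumerate}[itemsep=0em]
\item We obtain stability from the order of sampling alone. For the models treated in the proof of \citet{wu2024}, this gives a three-sentence proof that dispenses with the independence step of the derivations above.
\item With one further observation about walks, the same proof covers hidden variables that have parents or undirected edges. No reduction to exogenous hidden variables is needed.
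\end{enumerate}
The tools are classical. Sampling a chain graph block by block is the generating process of \citet{lauritzen2002}. Postponing a random choice until it is needed is the principle of deferred decisions \citep{motwani1995}. Grouping hidden variables with the observed variables they affect is the idea behind the factorization of \citet{tian2002}. We claim only the resulting proof. The original is already short, and the saving is in its steps and prerequisites.

\section{Model and Problem Setup}
\label{sec:setup}

A \emph{chain graph} (CG) is a finite graph with directed and undirected edges whose undirected connected components, or \emph{blocks}, can be ordered so that every directed edge points to a later block. We write $\pa(B)$ for the set of vertices with a directed edge into the block $B$. A walk is \emph{partially directed} if each of its edges is undirected or points forward. The \emph{anterior} $\ant(S)$ consists of $S$ and all vertices with such a walk to $S$. Thus, an anterior is a union of blocks and contains the parents of its members. We use notation for discrete variables; Appendix~\ref{app:general} covers general state spaces.

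\subsection{Causal models of a CG}

Let $\G(V\cup H)$ be a CG with observed vertices $V$ and hidden vertices $H$. A causal model of $\G$ \citep{lauritzen2002} specifies a conditional distribution for each block at every value of its parents. Its observational and interventional distributions are
\begin{align}
p(V,H)&=\prod_B p(B\mid\pa(B)), \label{eq:obs}\\
p(V\setminus A,H\mid\doo(a))&=\prod_B p(B\setminus A\mid\pa(B),B\cap A)\Big|_{A=a}. \label{eq:do}
\end{align}
The proof of \citet{wu2024} starts from the same definition. It identifies nothing by itself, since its factors involve $H$.

By the chain rule, these products describe a sampler. For \eqref{eq:obs}, draw each block given its parents, in \emph{any} order that puts parents first. For \eqref{eq:do}, do the same, except that in each block meeting $A$ the variables $B\cap A$ are set to their values in $a$ and any remaining variables are drawn conditionally on them.

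\subsection{Goals and Graphical Assumptions}

Each of $N$ units has covariates $L_i$, a treatment $A_i$, and an outcome $Y_i$. The vectors $L,A,Y$ are the three \emph{layers} of $V$. The target is $\mathbb{E}[Y_i\mid\doo(a)]$, which we assume exists. We also assume that $p(a\mid l)>0$ whenever $p(l)>0$. This is implicit in \citet{wu2024}, as their formula is otherwise undefined.

\citet{wu2024} represent $\G(V\cup H)$ by a segregated graph (SG) on $V$, in which a bidirected edge stands for a hidden common cause. We use just one feature of the pattern in their Figure 1(b):
\begin{itemize}
\item[(P)] Directed edges point forward in the order $L,A,Y$, and undirected and bidirected edges stay within a layer.
\end{itemize}
Their proof uses the \emph{canonical} CG, in which each edge $U\leftrightarrow W$ is replaced by $U\leftarrow h\rightarrow W$ for a new hidden vertex $h$ with no other edges. A footnote in their paper also allows longer hidden paths.

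To cover both, say that a hidden vertex \emph{feeds} $S\subseteq V$ if some partially directed walk from it has its first observed vertex in $S$. In terms of the CG, what we need from (P) is:
\begin{itemize}[itemsep=0em]
\item[(G1)] No partially directed walk leads from a later layer to an earlier one.
\item[(G2)] No hidden vertex feeds both $Y$ and $L\cup A$.\footnote{As in \citet{wu2024}, the SG must describe the causal structure, and not only the observed independences. Take one unit with $L$ constant, a hidden fair bit $h$, $Y=h$, and a binary $A$ obtained by flipping $h$ with probability $1/4$. The observed law is Markov to the complete graph on $L,A,Y$. However, (G2) fails, and adjustment gives $3/4$ whereas $\mathbb{E}[Y\mid\doo(1)]=1/2$.}
\end{itemize}
Both hold in the canonical CG, where no partially directed walk can enter a hidden vertex and each hidden vertex has its children in one layer. Appendix~\ref{app:pattern} reads them off the general definition of a segregated projection.

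\section{Motivating Example}

Consider two friends with latent confounding in every layer, due to hidden variables $H_L,H_A,H_Y$. Two valid sampling orders are
\[
H_L,\ H_A,\ H_Y,\ L,\ A,\ Y
\qquad\text{and}\qquad
(H_L,\ L),\ \ (H_A,\ A),\ \ (H_Y,\ Y).
\]
In the first, $H_Y$ already has a value when $L$ and $A$ are observed, so one has to argue that observing them does not change its distribution. This is the step $H_Y\ci A,L$ in the original proof. In the second, $H_Y$ has not been drawn yet. It is part of the internal randomness of a procedure that receives $(L,A)$ and returns $Y$, and that procedure runs in the same way however $A$ was chosen.

\section{Identification of Network Effects}
\label{sec:identification}

We state the theorem of \citet[Section 5]{wu2024} under the two conditions that our proof uses.

\begin{theorem}
\label{thm:id}
Let $\G(V\cup H)$ be a hidden variable CG whose SG satisfies \textup{(P)}, or more generally any CG satisfying \textup{(G1)} and \textup{(G2)}. Then $p(l,y\mid\doo(a))=p(l)\times p(y\mid a,l)$, and hence
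\[
\mathbb{E}[Y_i\mid\doo(A=a)]=\sum_{l,y}p(l)\times p(y\mid a,l)\times y_i .
\]
\end{theorem}

For a canonical CG, with either mechanism in each layer, the entire proof is as follows.
\begin{quote}
Sample $L$, then $A$, then $Y$, beginning each round with the hidden parents of its layer, if there are any. The first round draws $L$ from $p(L)$, and the last reads only $L$ and $A$ from earlier rounds, so it draws $Y$ from $p(Y\mid A,L)$. The intervention changes only the middle round and makes it return $a$, so $(L,Y)$ is then drawn from $p(L)\times p(Y\mid A=a,L)$. \hfill$\square$
\end{quote}

For an arbitrary CG, each round instead draws whatever is still missing from the anterior of its layer. Intuitively, (G1) keeps the layers in their own rounds, and (G2) keeps earlier hidden values out of the last round. The full proof is in Appendix~\ref{app:proof}.

\section{Discussion and Conclusion}

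We have shown that the identification theorem of \citet{wu2024} follows from a choice of sampling order. The proof never examines the workings of a round, which explains why the formula is the same under contagion and latent confounding. For the same reason, it does not use faithfulness, the friendship network, or the requirement that a layer have only one type of edge. The two mechanisms may even occur together in a layer, and $L$ and $A$ may share hidden causes. Our argument concerns identification from $p(V)$. Estimating the formula from a single realization of the network still calls for modeling assumptions such as those of \citet{tchetgen2021} and \citet{wu2024}.

\appendix

\section{Proof of Theorem~\ref{thm:id}}
\label{app:proof}

\begin{proof}
Sample in three rounds: first $\ant(L)$, then the rest of $\ant(L\cup A)$, then the rest of $\ant(V)$. Since an anterior contains the parents of its blocks, this can be done with parents first. Any remaining blocks are hidden and can be drawn afterwards and ignored. By (G1), the layers $L,A,Y$ are drawn in rounds $1,2,3$ respectively.

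Round 3 reads no hidden variable from an earlier round. Indeed, suppose $h\rightarrow b$, where $h\in\ant(L\cup A)$ is hidden and $b$ is in round 3. A partially directed walk from $h$ to $L\cup A$ avoids $Y$ by (G1), so $h$ feeds $L\cup A$. A partially directed walk from $b$ to $V$, possibly of length zero, avoids $L\cup A$ because $b\notin\ant(L\cup A)$, so $h$ also feeds $Y$. This contradicts (G2).

Round 3 therefore draws $Y$ from a distribution $K(\,\cdot\mid a,l)$ determined by the values of $A$ and $L$ alone, so $K(y\mid a,l)=p(y\mid a,l)$ whenever $p(a,l)>0$. The intervention changes only round 2 and makes it return $A=a$. Hence,
\[
p(l,y\mid\doo(a))=p(l)\times K(y\mid a,l)=p(l)\times p(y\mid a,l).
\]
Multiplying by $y_i$ and summing gives the result.
\end{proof}

\section{Reading (G1) and (G2) off a Segregated Projection}
\label{app:pattern}

The causal SG of a non-canonical CG is defined by \citet[Definition 1]{sherman2018}. They require that no hidden vertex belong to, or be a parent of, a block with more than one vertex. The SG keeps the edges among $V$. It has $U\rightarrow W$ for each directed path from $U$ to $W$ with hidden interior, and $U\leftrightarrow W$ for each path $U\leftarrow\cdots\leftarrow h\rightarrow\cdots\rightarrow W$ with hidden interior. Suppose this SG satisfies (P).

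For (G1), cut a partially directed walk between observed vertices at every observed vertex. Hidden vertices have no undirected edges, so each piece is an undirected edge or a directed path with hidden interior. Each piece thus gives an undirected or directed edge of the SG, and by (P) none leads to an earlier layer.

For (G2), a hidden vertex feeding both $Y$ and $L\cup A$ has directed paths with hidden interior to some $U\in Y$ and some $W\in L\cup A$. Start both paths at the last vertex of the first path that lies on the second. This vertex is hidden and is now the only one they share, so the SG contains $U\leftrightarrow W$, contrary to (P).

\section{General State Spaces}
\label{app:general}

For continuous or mixed variables, read \eqref{eq:obs} and \eqref{eq:do} as compositions of probability kernels. The sampling order is still immaterial: any two valid orders differ by swaps of consecutive blocks neither of which contains a parent of the other, and Tonelli's theorem permits each swap. Appendix~\ref{app:proof} then shows that $K$ is a version of the conditional law of $Y$ given $(A,L)$, and that for every $a$,
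\[
p(dl,dy\mid\doo(a))=p(dl)\,K(dy\mid a,l).
\]
If $P(A=a\mid L)>0$ almost surely, any other version agrees with $K$ at $(a,l)$ for almost every $l$, and gives the same formula. For continuous treatments, conditioning on a single value $a$ has meaning only once a version is chosen, and the formula holds with the model's own version $K$. Under the positivity condition $p(dl)\,p(da)\ll p(dl,da)$, every other version gives the same formula for almost every $a$.

\end{document}
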